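# The Pruning Efficiency of Domain Filtering on Dense Random Networks with Large Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong $k$-consistency forbids tuples of values and has to store them, whereas a domain filtering consistency only deletes values. The two kinds of filtering have been compared experimentally on random constraint networks. This paper compares them by proof. We fix $k$ and consider random binary networks with $n\to\infty$ variables, a domain size between two positive powers of $n$, and a density at least $n^{-\gamma}$ with $\gamma<1/k$. We determine, down to the constant term, the wipe out threshold of strong $k$-consistency and of the iterated singleton versions of arc consistency and restricted path consistency. For $k\ge3$, with high probability no value is deleted on one side of the threshold and every value is deleted on the other. It follows that at every tightness, with high probability, restricted path consistency under $k-2$ nested singleton tests deletes all the values that strong $k$-consistency deletes. At some tightnesses it deletes every value while strong $k$-consistency deletes none. On these networks, the partial order of consistencies given by Debruyne and Bessière becomes a total order.

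## 1. Introduction

The classical way to prune a constraint network more than arc consistency (AC) does is to enforce strong $k$-consistency for some $k\ge3$ (Freuder, 1982). The first case is strong path consistency (strong PC). This forbids tuples of $k-1$ values, which have to be stored. Debruyne and Bessière (2001) argued instead for domain filtering consistencies, which delete nothing but values. Their case depends on one question: how much pruning is given up by refusing to store tuples?

Worst case comparisons answer it only in part. They show that strong PC is strictly stronger than singleton arc consistency (SAC), but not by how much. They leave strong PC incomparable with singleton restricted path consistency (SRPC). Debruyne and Bessière therefore measured, on random networks, the tightness $T_0$ at which a consistency begins to delete values and the tightness $T_{all}$ at which it deletes them all. They observed that SAC prunes almost as much as strong PC, that SRPC prunes more, and that the stronger consistencies tend to delete either nothing or everything. Related transitions were measured by Grant and Smith (1996), Gent, MacIntyre, Prosser, Shaw, and Walsh (1997), and Prosser, Stergiou, and Walsh (2000).

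Rigorous work on these networks has mostly addressed other questions. It includes the appearance of flawed variables when the domains are fixed (Achlioptas et al., 2001), satisfiability thresholds when they grow (Xu & Li, 2000; Frieze & Molloy, 2006), and lower bounds for resolution (Mitchell, 2002). Sharp thresholds are known for related deletion processes, notably cores of random graphs (Pittel, Spencer, & Wormald, 1996) and collapses of random complexes (Aronshtam & Linial, 2016). In those models the objects that provide support are drawn independently. In a binary network only the pairs are drawn, and overlapping tuples are dependent. We know of no published proof of any of the three observations.

In this paper we prove asymptotic forms of all three, at every fixed level $k\ge3$, for dense networks whose domain size is a power of the number of variables. In the natural parameter, strong $k$-consistency gains exactly $\ln(k-1)$ over AC under $k-2$ nested singleton tests. Replacing AC by restricted path consistency in the same tests gains an unbounded amount. So, on these networks, the value pruning of each level of $k$-consistency is surpassed by a domain filtering that instantiates only $k-2$ variables. Two ideas in the proofs are borrowed. Looking for a witness of intermediate size comes from bootstrap percolation (Aizenman & Lebowitz, 1988). Removing a variable to gain independence is the idea of the cavity method (Mézard & Montanari, 2009).

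## 2. Definitions and Notations

A binary network $P$ has $n$ variables $i,j,\dots$ with disjoint domains $D_i,D_j,\dots$ of size $d$. Two variables are *adjacent* if they share a constraint. Two values of different variables are *compatible* if no constraint forbids the pair. A *tuple* is a set of values of distinct variables, and it is *consistent* if they are pairwise compatible. We write $\sigma+v$ for $\sigma\cup\{v\}$.

Let $j$ be a variable outside a tuple $\sigma$. A *support* of $\sigma$ in $D_j$ is a value compatible with every value of $\sigma$. The tuple itself need not be consistent. We say that $j$ is *linked* to $\sigma$ if it is adjacent to every variable of $\sigma$. The network $P|_\sigma$ is obtained by fixing the variables of $\sigma$ to their values. A *sub-domain* keeps a non empty subset of every domain.

Random networks follow Model B (Prosser, 1996), as in the experiments of Debruyne and Bessière. A proportion $p$ of the pairs of variables is constrained, and each constraint allows a proportion $q$ of its $d^2$ pairs. All choices are uniform and independent. Thus $p$ is the density and $1-q$ is the tightness. We fix an integer $k\ge2$ and constants $0<\alpha\le\beta$ and $0\le\gamma<1/k$. Throughout the paper $n\to\infty$ and

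$$n^\alpha\le d\le n^\beta,\qquad n^{-\gamma}\le p\le1. \tag{A}$$

We put

$$r=k-1,\qquad \lambda=dq^{r},\qquad \Delta=np^{r}.$$

A tuple of $r$ values has about $\Delta$ linked variables, and on average $\lambda$ supports in each. Note that $\Delta\ge n^{1/k}$. An event holds *with high probability* (w.h.p.) if its probability is $1-o(1)$, and *with overwhelming probability* if it is $1-\exp(-n^{\Omega(1)})$.

## 3. The Local Consistencies Studied

Enforcing a domain filtering consistency $LC$ leaves the largest sub-domain on which $LC$ holds. If there is none, $LC$ *wipes out* the network, which we count as deleting every value.

**Restricted path consistencies** A support $v$ of a value $u$ is *path consistent* if $\{u,v\}$ has a support in every variable linked to it. A network is $\ell$-RPC if every value has, on each of its constraints, either more than $\ell$ supports or a path consistent support. Thus 0-RPC is AC, and 1-RPC is restricted path consistency (RPC; Berlandier, 1995). Max-RPC always requires a path consistent support.

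**Inverse consistencies** Path inverse consistency (PIC) requires each value to extend consistently to any two further variables. Neighborhood inverse consistency (NIC) requires it to extend consistently to all the neighbors of its variable (Freuder & Elfe, 1996). On an arc consistent network, PIC has to be tested only on the triangles of the constraint graph (Debruyne & Bessière, 2001, Property 1).

**Strong $k$-consistency** A *$k$-strategy* is a non empty family of consistent tuples of at most $k$ values, closed under taking subsets, in which every tuple of fewer than $k$ values extends within the family to any further variable. Enforcing strong $k$-consistency keeps exactly the values that occur in some $k$-strategy, and wipes out the network if there is none (Kolaitis & Vardi, 2000). Strong PC is the case $k=3$.

**Singleton consistencies** Let $S^0LC=LC$. A network is $S^{h+1}LC$ if, for each of its values $v$, fixing $v$ leaves a sub-domain on which $S^hLC$ holds. So SAC is $S^1$AC and SRPC is $S^1$RPC. For fixed $h$ and $\ell$, $S^h(\ell\text{-RPC})$ can be enforced in polynomial time by keeping one copy of the domains per level.

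**Property 1**
1. *If, for some set of $h$ variables, $\ell$-RPC wipes out $P|_\tau$ for every tuple $\tau$ on this set, then $S^h(\ell\text{-RPC})$ wipes out $P$.*
2. *If $h\ge1$ and $P|_\tau$ has an $\ell$-RPC sub-domain for every consistent tuple $\tau$ of at most $h$ values, then $S^h(\ell\text{-RPC})$ deletes no value.*

**Proof** The first part follows by unfolding the definition. For the second, let $\rho$ be consistent, and let $P[\rho]$ be $P|_\rho$ with the other domains reduced to the supports of $\rho$. It contains every $\ell$-RPC sub-domain of $P|_\rho$. We show by induction on $g\ge1$ that $P[\rho]$ is $S^g(\ell\text{-RPC})$ when $|\rho|+g\le h$. Fixing a value $v$ in $P[\rho]$ leaves a network that contains $P[\rho+v]$. The latter has an $\ell$-RPC sub-domain by assumption, and is $S^{g-1}(\ell\text{-RPC})$ by induction if $g\ge2$. Now take $\rho=\emptyset$ and $g=h$. □

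We say that a consistency has *threshold* $\lambda^*$ if, for every fixed $\varepsilon>0$, it wipes out the network w.h.p. when $\lambda\le\lambda^*-\varepsilon$, and w.h.p. does not when $\lambda\ge\lambda^*+\varepsilon$. The threshold is *all or nothing* if, in the second case, w.h.p. no value is deleted. Table 1 lists the thresholds proved below.

| Consistency | $\lambda$ | $\Delta$ | Threshold |
|---|---|---|---|
| $\ell$-RPC | $dq$ | $np$ | $\ln\Delta+(\ell+1)\ln\ln\Delta+1-\ln\ell!$ |
| Max-RPC | $dq^2$ | $np^2$ | $\ln\Delta-\ln\ln d+\ln2$ |
| SAC | $dq^2$ | $np^2$ | $\ln\Delta+\ln\ln\Delta+1$ |
| Strong PC | $dq^2$ | $np^2$ | $\ln\Delta+\ln\ln\Delta+1+\ln2$ |
| SRPC | $dq^2$ | $np^2$ | $\ln\Delta+2\ln\ln\Delta+1$ |
| $S^{k-2}(\ell\text{-RPC})$, $k\ge3$ | $dq^{k-1}$ | $np^{k-1}$ | $\ln\Delta+(\ell+1)\ln\ln\Delta+1-\ln\ell!$ |
| Strong $k$-consistency, $k\ge3$ | $dq^{k-1}$ | $np^{k-1}$ | $\ln\Delta+\ln\ln\Delta+1+\ln(k-1)$ |

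Table 1: Thresholds under (A). From the second row on they are all or nothing.

## 4. Propagation in a Random Network

### 4.1 Typical Networks

W.h.p., every set of $s\le k$ variables has $(1+o(1))np^s$ common neighbors. For independently drawn constraints this holds with overwhelming probability by the Chernoff bound, and conditioning on the number of constraints costs a polynomial factor. From now on we fix such a constraint graph.

Allowing more pairs preserves each consistency of Section 3. Give each pair of each constraint an independent uniform label in $[0,1]$. Model B allows the pairs with the $qd^2$ smallest labels. The *independent model* with parameter $q'$ allows those with label at most $q'$. If $q'\ge1/d$ and $q$ differs from $q'$ by a factor $1\pm\Omega(1/\ln n)$, then by the Chernoff bound the network with the larger parameter w.h.p. allows every pair that the other allows.

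Hence, to prove a threshold $\lambda^*=\Theta(\ln n)$, it suffices to study the independent model at $\lambda=\lambda^*+c$ for every constant $c\ne0$. We do so below. In this range $q=n^{-\Omega(1)}$, and the following events hold.

- **(E1)** If $|\rho|\le r$ and $j$ is adjacent to exactly $s<r$ variables of $\rho$, then $\rho$ has $(1+O(\ln^{-2}n))dq^s$ supports in $D_j$. This has overwhelming probability, since $dq^s\ge\lambda/q$.
- **(E2)** No tuple of $r$ values has more than $M=\lceil C\ln n\rceil$ supports in a linked variable. For a large constant $C$, this fails with probability at most $n^{-3}$.
- **(E3)** Every tuple of $k$ values has a linked variable in which it has no support. This fails with probability at most $(nd)^k(\lambda q)^{np^k/2}=o(1)$.

### 4.2 Bounding the Deletions from Above

We study two propagations together.

- The *free propagation* acts on all the tuples of $r$ values. Its parameters are $\kappa=r$ and $\ell=0$.
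- The propagation *anchored* at a tuple $\tau$ of $r-1$ values acts on the tuples $\tau+u$, where $u$ is a value of a variable outside $\tau$. Its parameters are $\kappa=1$ and a fixed $\ell\ge0$.

In both cases we take

$$\lambda=\ln\Delta+(\ell+1)\ln\ln\Delta+1+\ln\kappa-\ln\ell!+c,$$

so that

$$\Delta e^{-\lambda}\lambda^{\ell+1}/\ell!\ \longrightarrow\ \mu=e^{-1-c}/\kappa. \tag{1}$$

We define $\xi_0=0$ and $\xi_{t+1}=\mu e^{\kappa\xi_t}$.

The *faces* of a support $v$ of $\rho$ are the tuples of the propagation that contain $v$ and are contained in $\rho+v$. There are at most $\kappa$ of them when $|\rho|\le r$. A *check* is a pair $(\sigma,j)$, where $\sigma$ is a tuple of the propagation and $j$ is linked to $\sigma$. Its supports are those of $\sigma$ in $D_j$. No tuple is dead by round 0. A check *fails by round $t$* if all but at most $\ell$ of its supports have a face that is dead by round $t-1$. A tuple is *dead by round $t$* if one of its checks fails by round $t$.

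When a check first fails, we call *spared* its at most $\ell$ supports that had no dead face. For each other support we choose a *cause*, namely a check on one of its faces that failed in an earlier round. The *witness* of a failed check consists of itself and of all the checks reached from it by following causes.

**Property 2** *Let $N\le(\ln n)^{O(1)}$, let $V_0$ be a set of at most $N$ values, and let $\sigma_1,\dots,\sigma_m\subseteq V_0$ be tuples of the propagation, not necessarily distinct. A* failure of size $s$ *is a sequence of distinct failed checks $(\sigma_1,j_1),\dots,(\sigma_m,j_m)$ whose witnesses together contain $s$ checks, each with at most $M$ supports. Conditionally on any status of the pairs inside $V_0$, the following hold.*
1. *If $c>0$ and $z=e^{c/2}$, the sum of $z^s$ over the failures of size $s\le N$ has expectation at most $2(\kappa\lambda)^{-m}$ for large $n$.*
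2. *For fixed $m$ and $t$, the expected number of failures whose $m$ checks fail by round $t$ is at most $(1+o(1))(\xi_t/\lambda)^m$.*

**Proof** We arrange the checks of the witnesses in a forest whose roots are the $m$ given checks. Nodes are treated in breadth first order, while a set $V$ of values grows from $V_0$. When $(\sigma,j)$ is treated, a support is *old* if it belongs to $V$, and *new* otherwise. The cause of each support that is not spared becomes a child, unless it is already in the forest. The new supports are then added to $V$.

The tuple of the cause of a new support contains that support, so this cause always becomes a child. Hence, for a failure of size at most $N$, the final set $V$ has at most $N'=(\ell+2)N$ values. It contains every support of every node.

The *description* of the failure lists, for each node:

- the variable $j$;
- the spared new supports;
- the other new supports, each with the face that carries its cause;
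- the old supports that give a child, each with its face. An old support is named only by its rank among the old supports of the node.

A face is named by the variable of $\sigma$ that it omits. Distinct failures have distinct descriptions. A description determines the variables of every node and the successive sets $V$.

Consider a description with $s$ nodes and $f$ new supports in all. We replay it, revealing after each node all the pairs inside the current $V$. The tuple $\sigma$ of the next node is then known. Each new support listed for it must be compatible with the $r$ values of $\sigma$, and these pairs have not been revealed. So the replay succeeds with probability at most $q^{rf}$.

After the replay the $s$ checks are known. They must be distinct, and no value outside $V$ may support any of them. Suppose that $s_j$ of them use the variable $j$. Any two of their tuples together contain at least $r+1$ values. So a value of $D_j\setminus V$ supports one of them with probability at least

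$$s_jq^r-\binom{s_j}2q^{r+1}\ge s_jq^r(1-Nq).$$

These events are independent for different values outside $V$, and independent of the replay. The probability that none occurs is at most

$$\exp\big(-(d-N')sq^r(1-Nq)\big)=(1+o(1))e^{-\lambda s}.$$

The description thus occurs with probability at most $1+o(1)$ times its *weight* $q^{rf}e^{-\lambda s}$.

We now sum the weights. Let $\Delta^+=(1+o(1))\Delta$ bound the number of variables linked to a tuple of $r$ values. Consider a node with $a$ children from new supports and $b$ children from old ones. Its variable can be chosen in at most $\Delta^+$ ways if $b=0$. If $b\ge1$ there are at most $N'$ ways, because the variable holds a value of $V$. Whatever the earlier choices, the remaining choices at this node have total weight at most

$$e^{-\lambda}\Big(\sum_{g\le\ell}\frac{\lambda^g}{g!}\Big)\frac{(\kappa\lambda)^a}{a!}\binom Mb\kappa^b.$$

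Define

$$\Phi(x)=e^{-\lambda}\Big(\sum_{g\le\ell}\frac{\lambda^g}{g!}\Big)e^{\kappa\lambda x}\big(\Delta^++N'(1+\kappa x)^M\big),$$

and let $x_0=0$ and $x_{t+1}=z\Phi(x_t)$. Summing over the shapes of the trees, the descriptions with at most $t$ levels, counted with a factor $z$ per node, have total weight at most $x_t^m$. Since $M=O(\lambda)$ and $N'=o(\Delta)$, equation (1) gives

$$\lambda\Phi(\xi/\lambda)\longrightarrow\mu e^{\kappa\xi}$$

uniformly for bounded $\xi\ge0$.

For part 1, take $\xi=1/\kappa$. Then $z\mu e=e^{-c/2}/\kappa<1/\kappa$, so for large $n$ we have $x_t\le1/(\kappa\lambda)$ for every $t$. For part 2, the forest has at most $t$ levels, because a child fails before its parent. We may therefore take $N\ge m(M+1)^t$ and $z=1$. Then $\lambda x_t\to\xi_t$. □

**Property 3** *Let $c>0$. W.h.p. the following holds in the free propagation (resp. in all the anchored propagations). Let $\rho$ be a tuple of $r-1$ or $r$ values, containing the anchor if there is one. Let $j$ be a variable outside $\rho$ that is adjacent to fewer than $r$ of its variables. Then more than $\ell$ supports of $\rho$ in $D_j$ have no dead face.*

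**Proof** We bound the probability that the statement fails while (E1) and (E2) hold. Let $L=\lceil\ln^2n\rceil$. Suppose that some witness has at least $L$ checks, and take a check with this property that fails as early as possible. The witnesses of its causes have fewer than $L$ checks, so its own has between $L$ and $1+ML$. By Property 2.1 with $m=1$, this has probability at most $2z^{-L}$ for a given tuple and anchor. There are polynomially many of these. So w.h.p. every witness has fewer than $L$ checks, and we restrict to this event too.

Fix the anchor, $\rho$ and $j$, and let $j$ be adjacent to $s<r$ variables of $\rho$. Let $X$ count the sets of $L$ supports of $\rho$ in $D_j$ that all have a dead face. A given set of $L$ values consists of supports with probability $q^{sL}$, and there are at most $\kappa^L$ ways to choose one face for each. We apply Property 2.1 with $m=L$ and $N=L^2$, where $V_0$ consists of $\rho$ and the $L$ values. On the events above, $X$ contributes an expectation of at most

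$$2(dq^s)^L/(L!\,\lambda^L).$$

If all but at most $\ell$ supports have a dead face, then $X\ge(dq^s/2)^L/L!$ by (E1). By Markov's inequality this has probability at most $2(2/\lambda)^L$. A union bound ends the proof. □

### 4.3 Bounding the Deletions from Below

**Property 4** *Let $\tau$ be a tuple of $r-1$ values and $i$ a variable outside it. Let $-1\le a\le\lambda/2$ and $0<\eta\le1$. Condition on all the pairs that do not involve $D_i$. Suppose that for at least $\eta\Delta$ neighbors $j$ of $i$ outside $\tau$ we are given a set $A_j\subseteq D_j$ with $q|A_j|\le\lambda-a$. Say that a value of $D_i$* escapes *if it is compatible with more than $\ell$ values of every $A_j$.*

*Then each value escapes with probability at most $e^{-y/\lambda}$, where*

$$y=(1-o(1))\,\eta\mu e^a(1-a/\lambda)^\ell.$$

*If $i$ is linked to $\tau$, then with overwhelming probability the set $A$ of escaping supports of $\tau$ in $D_i$ satisfies $q|A|\le\lambda-a'$, where $a'=\lambda(1-e^{-y/\lambda})-o(1)$. In particular $a'=y-o(1)$ when $y$ is bounded, and $a'\ge\min(y,\lambda)/2-1$ in all cases.*

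**Proof** A value is compatible with at most $\ell$ values of $A_j$ with probability at least

$$\Pr\big[\mathrm{Bin}(\lfloor(\lambda-a)/q\rfloor,q)=\ell\big]=(1-o(1))e^{a-\lambda}(\lambda-a)^\ell/\ell!.$$

These events are independent for different $j$, so (1) gives the first claim. If $i$ is linked to $\tau$, the values of $D_i$ belong to $A$ independently, each with probability at most $q^{r-1}e^{-y/\lambda}$. The mean of $|A|$ is thus at most $(\lambda/q)e^{-y/\lambda}$. By the Chernoff bound, $|A|$ exceeds this by more than $1/(q\ln n)$ with probability $\exp(-n^{\Omega(1)})$. □

## 5. Pruning Efficiency

### 5.1 Thresholds

**Theorem 1** *Under (A), for fixed $k\ge2$ and $\ell\ge0$, the consistency $S^{k-2}(\ell\text{-RPC})$ has threshold*

$$\ln\Delta+(\ell+1)\ln\ln\Delta+1-\ln\ell!.$$

*It is all or nothing if $k\ge3$.*

**Proof** Here $\kappa=1$, and the anchors have $k-2$ values.

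*Case $c>0$.* Let $\tau$ be a consistent anchor. In each variable outside $\tau$, keep the supports $u$ of $\tau$ such that $\tau+u$ is not dead. By Property 3 with $\rho=\tau$, this gives a sub-domain of $P|_\tau$.

Such a value $u$ has more than $\ell$ supports left in every adjacent variable $j$ outside $\tau$. If $j$ is linked to $\tau$, this is because the check $(\tau+u,j)$ has not failed. Otherwise it is Property 3 with $\rho=\tau+u$. Moreover, a value of $\tau$ is compatible with every remaining value of the other variables. So, on a constraint that involves a variable of $\tau$, all the remaining pairs are path consistent. The sub-domain is therefore $\ell$-RPC.

For $k=2$ the anchor is empty and we are done. For $k\ge3$, every smaller consistent tuple extends to a consistent anchor by (E1), and Property 1.2 shows that no value is deleted.

*Case $c<0$.* Fix an anchor $\tau$. Let $U$ be a set of variables outside $\tau$, and let $i$ be outside both. We define two notions by induction on $|U|$.

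- A value $u\in D_i$ is *$U$-lost* if, for some $j\in U$ linked to $\tau+u$, it is compatible with at most $\ell$ values of $A(j,U-j)$.
- $A(i,U)$ is the set of supports of $\tau$ in $D_i$ that are not $U$-lost.

The sets $A(j,U-j)$ do not depend on the pairs that involve $D_i$.

Under (E3), no $\ell$-RPC sub-domain of $P|_\tau$ contains a $U$-lost value $u$. Indeed, its values outside $\tau$ all support $\tau$, so by induction its domain at $j$ lies in $A(j,U-j)$. Then $u$ has at most $\ell$ supports there, and one of them, $v$, must be path consistent. This gives $\tau+u+v$ a support in every linked variable, contrary to (E3).

Let $\delta=\min(1,|c|/2)$ and $a_t=-1+t\delta$. Let $T=O(\ln n)$ be the first index with $a_T\ge\lambda/3$. We claim that, with overwhelming probability,

$$q|A(i,U)|\le\lambda-a_t$$

for all $t\le T$, all $i$ linked to $\tau$, and all $U$ that omit at most $k+T-t$ variables.

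For $t=0$ this is (E1). For the induction step we apply Property 4 to the sets $A(j,U-j)$, with $a=a_t$ and $\eta=1-o(1)$. If $a_t$ exceeds a suitable constant, then $a'\ge\min(y,\lambda)/2-1\ge a_t+1$. Below this constant, $a'=\mu e^{a_t}-o(1)\ge a_t+\delta$, since $\mu e^a=e^{a-1-c}\ge a-c$ for every real $a$. There are $n^{O(\ln n)}$ choices of $t$, $i$ and $U$, so a union bound proves the claim.

Finally, take any $i$ outside $\tau$, and let $U$ consist of all the other variables outside $\tau$. By Property 4 with $a=a_T$, each value of $D_i$ is $U$-lost with probability $1-\exp(-\Omega(e^{\lambda/3}/\lambda))$. This is overwhelming. So w.h.p. $\ell$-RPC wipes out $P|_\tau$ for every anchor, and Property 1.1 applies. □

**Theorem 2** *Under (A), for fixed $k\ge3$, strong $k$-consistency has the all or nothing threshold*

$$\ln\Delta+\ln\ln\Delta+1+\ln(k-1).$$

**Proof** We use the free propagation, so $\kappa=r$ and $\ell=0$.

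*Case $c>0$.* Consider the family of the consistent tuples of at most $k$ values that contain no dead tuple. It is closed under taking subsets, and it contains every single value since $r\ge2$. Let $\rho$ be a member with $|\rho|\le r$, and let $j$ be a further variable. If $|\rho|\le r-2$, any support given by (E1) extends $\rho$ within the family. If $(\rho,j)$ is a check, it has not failed, so some support has no dead face. In the remaining cases Property 3 gives such a support. The family is thus a $k$-strategy, and no value is deleted.

*Case $c<0$.* Let $|\sigma|\le r$, and let $U$ be a set of variables outside $\sigma$. We say that $\sigma$ is *$U$-refuted* if there is $j\in U$ such that, for every support $v$ of $\sigma$ in $D_j$, some subset of $\sigma+v$ with at most $r$ values is $(U-j)$-refuted. By induction, a $U$-refuted tuple belongs to no $k$-strategy.

We also need a restricted form, for tuples of exactly $r$ values. No tuple is $(0,U)$-refuted. A tuple $\sigma$ is *$(t+1,U)$-refuted* if there is $j\in U$ linked to $\sigma$ such that every support in $D_j$ has a $(t,U-j)$-refuted face. A $(t,U)$-refuted tuple is $U$-refuted, and it is dead by round $t$.

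Both events depend only on the pairs between variables of $U$, and on the pairs between $\sigma$ and variables of $U$. All the estimates below are uniform over the tuples and over the sets $U$ that omit at most $B\ln n$ variables, for any constant $B$.

*Step 1. For fixed $t$, a tuple $\sigma$ of $r$ values is $(t,U)$-refuted with probability at least $(\xi_t-o(1))/\lambda$.*

This is trivial for $t=0$. Assume it for $t$, and let $j\in U$ be linked to $\sigma$. For $v\in D_j$, let $K_v$ be the event that one of the $r$ tuples $\sigma-u+v$, with $u\in\sigma$, is $(t,U-j)$-refuted. By Property 2.2 and (E2), two given tuples are both dead by round $t$ with probability $O(\lambda^{-2})$. Inclusion and exclusion gives

$$\Pr[K_v]\ge(r\xi_t-o(1))/\lambda.$$

Let $F_j$ be the event that $K_v$ holds for every support $v$ of $\sigma$ in $D_j$. Condition on the pairs that do not involve $D_j$. The events $K_v$ are then independent, with a common probability $\theta$. They are also independent of the pairs between $\sigma$ and $D_j$. By Jensen's inequality,

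$$\Pr[F_j]=\mathbb E\big(1-q^r(1-\theta)\big)^d\ge\big(1-q^r(1-\mathbb E\theta)\big)^d\ge(1-o(1))e^{-\lambda+r\xi_t}.$$

By (1), $\sum_j\Pr[F_j]\ge(\xi_{t+1}-o(1))/\lambda$. The event $F_j$ implies that $(\sigma,j)$ fails by round $t+1$. So Property 2.2 with $\sigma_1=\sigma_2=\sigma$, together with (E2), gives

$$\sum_{j\ne j'}\Pr[F_j\cap F_{j'}]\le O(\lambda^{-2})+n^2\cdot n^{-3}.$$

Inclusion and exclusion completes the induction.

*Step 2.* Let $|\tau|=r-1$, and let $i\notin U$ be linked to $\tau$. Let $A(i,U)$ now be the set of supports $v$ of $\tau$ in $D_i$ such that $\tau+v$ is not $U$-refuted. *For every constant $a$, w.h.p. $q|A(i,U)|\le\lambda-a$.*

We have $r\xi_{t+1}=e^{r\xi_t-1-c}\ge r\xi_t+|c|$, so $\xi_t\to\infty$. Choose $t\ge1$ with $\xi_t\ge a+2$. Let $Y$ count the supports $v$ of $\tau$ in $D_i$ such that $\tau+v$ is $(t,U)$-refuted. The refutations are independent of the pairs between $\tau$ and $D_i$. Step 1 gives $\mathbb EY\ge(\xi_t-o(1))/q$. Property 2.2 and (E2) give $\mathbb E\,Y(Y-1)\le(1+o(1))(\xi_t/q)^2$. By Chebyshev's inequality, w.h.p. $qY\ge a+1$. Since $\tau$ has $(\lambda+o(1))/q$ supports in $D_i$ by (E1), the claim follows.

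*Step 3. W.h.p. $q|A(i,U)|\le2\lambda/3$.*

Let $\pi(a,b)$ be the largest probability of the event $q|A(i,U)|>\lambda-a$, over all $\tau$, $i$ and all $U$ that omit at most $b$ variables. Fix such $\tau$, $i$ and $U$. At least $\Delta/2$ variables $j\in U$ are adjacent to $i$ and linked to $\tau$. Call $j$ good if $q|A(j,U-j)|\le\lambda-a$. By Markov's inequality, the proportion of good variables is below $e^{-a/2}$ with probability at most $\pi(a,b+1)/(1-e^{-a/2})$.

If $u\in D_i$ is compatible with no value of some $A(j,U-j)$, then $\tau+u$ is $U$-refuted. We can therefore apply Property 4 to the good variables, with $\eta=e^{-a/2}/2$. It gives

$$a'\ge\min(\mu e^{a/2}/5,\ \lambda/2)-1\ge a+1$$

whenever $a_0\le a\le\lambda/3$, for a large constant $a_0$. In this range,

$$\pi(a+1,b)\le\frac{\pi(a,b+1)}{1-e^{-a/2}}+\exp(-n^{\Omega(1)}).$$

By Step 2, $\pi(a_0,b)=o(1)$ for $b=O(\ln n)$. We iterate the inequality $O(\ln n)$ times. The product of the factors $(1-e^{-a/2})^{-1}$ over $a=a_0,a_0+1,\dots$ converges. Hence $\pi(\lambda/3,b)=o(1)$ for $b=O(\ln n)$.

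*Step 4. For $s=r-1,\dots,0$, a given tuple $\rho$ of $s$ values is w.h.p. $U$-refuted.*

Choose a set $I\subseteq U$ of $r-s$ variables. Let $J$ be the set of the variables of $U\setminus I$ that are linked to $\rho$ and adjacent to all of $I$. Then $|J|=(1+o(1))\Delta$. For $j\in J$, let $A_j$ be the set of supports $v$ of $\rho$ in $D_j$ such that $\rho+v$ is not $((U\setminus I)-j)$-refuted.

For each $j$, w.h.p. $|A_j|\le\frac23dq^s$. If $s=r-1$ this is Step 3. Otherwise the statement for $s+1$ gives $\mathbb E|A_j|=o(dq^s)$, and Markov's inequality applies. So w.h.p. the bound holds for at least half of $J$.

The sets $A_j$ do not depend on the pairs that involve $I$. Let $\rho'$ be a tuple on $I$. For each $j$ in this half, independently, $\rho'$ has no support in $A_j$ with probability at least

$$(1-q^{r-s})^{2dq^s/3}=(1-o(1))e^{-2\lambda/3}.$$

Since $\Delta e^{-2\lambda/3}=n^{\Omega(1)}$, with overwhelming probability every $\rho'$ has such a variable $j$. Then every $\rho\cup\rho'$ is $(U\setminus I)$-refuted. Applying the definition once for each variable of $I$ shows that $\rho$ is $U$-refuted.

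For $s=0$ the empty tuple is refuted, so there is no $k$-strategy. □

**Theorem 3** *Under (A) with $k=3$, Max-RPC has the all or nothing threshold $\ln\Delta-\ln\ln d+\ln2$.*

**Proof** At distance $c$ from this value, $\Delta e^{-\lambda}=\frac12e^{-c}\ln d$. Fix a constraint on $i$ and $j$, and a value $u\in D_i$. Reveal the supports of $u$ in the common neighbors of $i$ and $j$. With overwhelming probability there are $(\lambda+o(1))/q$ in each. The values of $D_j$ are then path consistent supports of $u$ independently, each with probability $q\exp(-(1+o(1))\Delta e^{-\lambda})$. Since $q=d^{-1/2+o(1)}$, the expected number of path consistent supports is

$$d^{(1-e^{-c})/2+o(1)}.$$

If $c>0$ this is $n^{\Omega(1)}$. Then w.h.p. every value has a path consistent support on each of its constraints, and nothing is deleted.

If $c<0$ it is $o(1)$. Fix a constraint on $i$ and $j$, and remove these two variables. For each of their common neighbors $h$, choose a remaining constraint of $h$. Let $A_h$ be the set of values of $D_h$ that have a path consistent support on it in the reduced network. The same computation gives $\mathbb E|A_h|=o(d)$, so w.h.p. $|A_h|\le2d/3$ for half of these variables. As in Step 4, with $\rho=\emptyset$ and $I=\{i,j\}$, w.h.p. every pair of $D_i\times D_j$ lacks a support in some $A_h$. A Max-RPC sub-domain would lie within $A_h$ at every $h$, so there is none. □

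**Theorem 4** *Under (A) with $k=3$, w.h.p. PIC wipes out the network if $d^2q^3\le\frac12\ln(np^2)$, and deletes no value if $d^2q^3\ge(\beta+5)\ln n$. W.h.p. NIC wipes out the network if $q\le1/2$.*

**Proof** For PIC it suffices, by Section 4.1, to consider the independent model with $\nu=d^2q^3$ equal to $\frac23\ln\Delta$ or to $(\beta+4)\ln n$. With overwhelming probability every value has $(1+o(1))qd$ supports on each of its constraints. Given the supports of $u\in D_i$, this value fails to extend to a triangle $\{i,j,h\}$ with probability $e^{-(1+o(1))\nu}$, independently for different triangles.

For the larger $\nu$, a union bound over at most $n^3d$ cases shows that every extension exists. For the smaller one, $i$ lies in at least $\Delta/2$ triangles. So $u$ extends to all of them with probability at most $\exp(-\Delta^{1/3-o(1)})$, and w.h.p. all of $D_i$ is deleted.

A neighborhood has $(1+o(1))np$ variables and $(\frac12+o(1))n^2p^3$ constraints. For $q\le1/2$, its expected number of consistent instantiations is at most $d^{2np}(2/3)^{n^2p^3/3}=o(1)$. So NIC wipes out the network. □

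### 5.2 Relations between the Consistencies

We say that $LC$ *dominates* $LC'$, written $LC'\prec LC$, if two conditions hold. First, for every choice of $q$ as a function of $n$, w.h.p. $LC$ deletes all the values that $LC'$ deletes. Second, for some choice of $q$, w.h.p. $LC$ wipes out the network and $LC'$ does not. This relation is transitive.

**Theorem 5** *Under (A), for fixed $k\ge3$ and $\ell\ge2$,*

$$
\begin{aligned}
&\text{AC}\prec\text{RPC}\prec\dots\prec\ell\text{-RPC}\prec\text{PIC}\prec\text{Max-RPC}\\
&\prec\text{SAC}\prec\text{strong PC}\prec\text{SRPC}\prec\cdots\\
&\prec S^{k-2}\text{AC}\prec\text{strong }k\text{-consistency}\prec S^{k-2}\text{RPC}\prec\text{NIC},
\end{aligned}
$$

*where the block $S^h\text{AC}\prec\text{strong }(h+2)\text{-consistency}\prec S^h\text{RPC}$ occurs once for each $h=1,\dots,k-2$.*

**Proof** Assumption (A) for $k$ implies it for all smaller levels. Up to $\ell$-RPC, each consistency implies the previous one by definition, and Theorem 1 separates their thresholds.

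For each later pair of consecutive consistencies we give a value $q_0$ with the following property. W.h.p. the second consistency wipes out the network when $q\le q_0$, and the first deletes nothing when $q\ge q_0$. This implies both conditions.

- For $\ell$-RPC and PIC, take $q_0=d^{-2/3}$. For $q\ge q_0$, w.h.p. every value has more than $\ell$ supports on each of its constraints. For $q\le q_0$, Theorem 4 applies.
- For PIC and Max-RPC, take $q_0=d^{-3/5}$ and use Theorems 3 and 4.
- For Max-RPC and SAC, and for the two pairs inside each block, the thresholds are all or nothing, concern the same $\lambda$, and differ by at least $\ln2$. Take $\lambda$ halfway between them.
- For $S^h$RPC and $S^{h+1}$AC, the thresholds lie at $q=d^{-1/(h+1)+o(1)}$ and $q=d^{-1/(h+2)+o(1)}$. Take $q_0=d^{-2/(2h+3)}$.
- For $S^{k-2}$RPC and NIC, take $q_0=1/2$. □

### 5.3 Discussion

The proofs show why storing tuples gains so little here. Under singleton tests a support can be lost through one face, and under strong $k$-consistency through any of $k-1$ faces. This multiplies the effect of earlier deletions by a constant, which moves the threshold by $\ln(k-1)$. For SAC and strong PC, the critical values of $q$ differ only by a factor $1+(\ln2+o(1))/(2\ln\Delta)$. RPC acts on something else. Near the threshold, a check with exactly one support is about $\ln\Delta$ times more frequent than a check with none, and by (E3) this support is not path consistent. This moves the threshold by $\ln\ln\Delta$.

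The results are asymptotic, and they do not reproduce every detail of the experiments made with 40 variables and 15 values. There, 2-RPC pruned more than PIC, an order that Theorem 5 reverses for large domains. The $T_0$ curves of SAC and strong PC could not be told apart, whereas Theorems 1 and 2 separate them by $\ln2$ in $\lambda$. Our results do not cover bounded domains or constraint graphs sparser than (A) allows. All the thresholds of Table 1 lie far inside the unsatisfiable region, since by Theorem 4 the networks have no solution as soon as $q\le1/2$.

## 6. Conclusion

For dense random networks whose domain size is a power of the number of variables, we determined the thresholds of the restricted path consistencies, of the iterated singleton versions of $\ell$-RPC, and of strong $k$-consistency for every fixed $k$. For Max-RPC, the singleton consistencies and strong $k$-consistency with $k\ge3$, the first deletion and the wipe out occur at the same threshold. On these networks the incomparable cases of the worst case classification disappear, and every level of strong $k$-consistency lies strictly between $S^{k-2}$AC and $S^{k-2}$RPC. It remains open whether SRPC also dominates strong PC on sparse random networks, and how these gaps affect the cost of a search that maintains the consistencies.
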